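# How Many Units Must a Welfare Criterion Couple? The Optimal U-Statistic Order for Treatment Allocation under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard budget couples the treatment decisions in a batch of $m$ units, so empirical welfare maximization (EWM) maximizes a U-statistic of order $m$. Regression for the conditional average treatment effect (CATE) has order one, but can lose to EWM under misspecification. We determine how far the order can be lowered without giving up the robustness of EWM. We consider kernels that do not depend on the covariate distribution, and require their population maximizers to be within $\varepsilon$ of the best value in the score class under every such distribution. For effects bounded by one, exact knapsack decoding, $T\ge8$ covariate types and $\varepsilon\le1/500$, the order needed in the worst case is

$$\Theta\Big(\min\Big\{m,\sqrt{m\,(T+\log(1/\varepsilon))}\Big\}\Big).$$

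The upper bound holds sample by sample: a U-statistic of this order approximates the EWM criterion on every dataset of size at least $2m$. The lower bound needs only two scores and costs arbitrarily close to equal. With exactly equal costs and ties broken by position, order $O(1/\varepsilon)$ suffices for every batch size and covariate space, and this is sharp for large batches.

## 1 Introduction

A treatment rule is often learned by choosing a score that optimizes an empirical criterion (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). A basic feature of such a criterion is its *order*, the number of observations that enter each term. Regression losses have order one and pairwise ranking losses have order two. Any loss computed within random minibatches of $k$ units estimates a criterion of order $k$.

Anonymous (2026) studies scores that are deployed by solving a knapsack problem on a batch of $m$ units. That paper represents the batch value by a kernel of order $m$ and compares the resulting EWM procedure with CATE regression. In a model with four types and $m=3$, optimally weighted regression wins under correct specification, and EWM wins once misspecification passes a threshold.

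These procedures are the endpoints of a range of orders. *The comparison leaves open whether robustness to misspecification requires the full order $m$.* It might be available from a better unit-level loss, a ranking loss, or EWM on small simulated batches. We therefore ask:

> *What is the smallest order of a criterion that selects a nearly best score under a hard budget, whether or not the score model is correct?*

We answer this question up to absolute constants, for exact decoding and kernels that do not depend on the covariate distribution. Our **contributions** are as follows. (1) With $T$ covariate types, we reduce the EWM kernel to order $O(\sqrt{m(T+\log(1/\varepsilon))})$, with an error bound that holds on every sample of size at least $2m$. (2) For $T\ge8$ and $\varepsilon\le1/500$, we construct knapsack problems showing that the smaller of this order and $m$ is optimal. In particular, order $\Omega(m)$ is needed with $m$ types, even at constant accuracy. (3) For equal costs with positional tie-breaking, the worst-case order over all batch sizes is $\Theta(1/\varepsilon)$.

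## 2 Related Work

**Estimation versus welfare maximization.** Elmachtoub et al. (2023) and Lan et al. (2025) compare estimate-then-optimize with integrated methods in smooth problems, under global and local misspecification respectively. Kato (2025) relates EWM to least squares. Ranking losses (Kamran et al., 2024; Arno et al., 2026) and training through dual prices (Haghi et al., 2026) have been proposed for capacity constraints. These works analyze particular criteria, whereas our lower bound covers every kernel of a given order.

**The number of observations in a loss.** The order of a functional goes back to Halmos (1946). Casalaina-Martin et al. (2017) ask how many observations a loss needs to elicit a property exactly, using the fact that an expected loss is a polynomial in the distribution. We adopt this viewpoint for approximate welfare. Duchi et al. (2013) use U-statistics of growing order to restore consistency in ranking.

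**Polynomial approximation.** Newman and Rivlin (1976) showed that $x^m$ has approximants of degree about $\sqrt m$. The closest precursor of our upper bound is Bogdanov et al. (2019). In dual form, their result reduces a bounded order-$m$ U-statistic on *two* symbols to order $k$, with error about $m^{3/2}e^{-\Omega(k^2/m)}$ when $n\ge64m$. Proposition 1 treats any alphabet, with the optimal dependence on its size.

Our lower bound uses several known tools: sign alternation (Minsky and Papert, 1969), moment matching and its composition over blocks (Sherstov, 2013; Bogdanov et al., 2016), sparse codes (Gallager, 1963), and the aggregation of equations into one knapsack constraint (Bradley, 1971). The difficulty here is to make the knapsack work on a random batch, from which many types may be missing.

## 3 Problem Setup

**Data and allocation:** We use the framework of Anonymous (2026). Observations $O_i=(X_i,A_i,Y_i)$, $i\le n$, are i.i.d. Each has an integrable doubly robust score $\Gamma_i$ with $\mathbb E[\Gamma_i\mid X_i]=\tau(X_i)$, where $\tau$ is the CATE. A deployment batch is $X_{1:m}\sim P_X^m$.

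Given costs $c(x)>0$ and a budget $B$, a score $f$ induces the policy $\pi_f$ that exactly maximizes $\sum_jz_jf(X_j)$ over $z\in\{0,1\}^m$ subject to $\sum_jz_jc(X_j)\le B$. Ties are broken by a fixed rule. The value of a batch policy $\pi$ is

$$V_m(\pi)=\mathbb E h_\pi,\qquad h_\pi(O_{1:m})=\frac1m\sum_{j=1}^m\pi_j(X_{1:m})\Gamma_j. \tag{1}$$

For a kernel $h$, let $U_n(h)$ be its average over ordered tuples of distinct observations. EWM maximizes $U_n(h_{\pi_f})$.

**Criteria of order $k$:** An *instance* specifies the covariate space $\mathcal X$, $m$, $c$, $B$, the tie-breaking rule, a finite score class $\mathcal F$, and the conditional law of $(A,Y)$ given $X$, with $|\tau|\le1$. It does not specify $P_X$.

**Definition 1.** A *criterion of order $k\ge1$* assigns an integrable kernel $s_f(O_{1:k})$ to each $f\in\mathcal F$ and maximizes $U_n(s_f)$. The kernels may depend on the instance but not on $P_X$. The criterion is *$\varepsilon$-consistent* if, for every $P_X$, every maximizer $f$ of $\mathbb Es_f$ satisfies

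$$V_m(\pi_f)\ge\max_{f'\in\mathcal F}V_m(\pi_{f'})-\varepsilon .$$

Let $k^*(m,T,\varepsilon)$ be the least $k$ such that every instance with batch size $m$ and $|\mathcal X|\le T$ has an $\varepsilon$-consistent criterion of order $k$. Equation (1) gives $k^*\le m$. Below, $c_1$ and $C$ denote positive absolute constants whose values may change.

## 4 The Order Required by a Hard Budget

We first reduce the order of the welfare kernel. We then show that no criterion does substantially better, even if it only has to choose between two policies. Finally, we consider equal costs.

### 4.1 Reducing the Order of the Welfare Kernel

The reduction rests on a general fact about U-statistics on the alphabet $[T]=\{1,\dots,T\}$.

**Proposition 1 (Uniform order reduction).** *Let $T\ge3$, $1\le d\le M$ and $g:[T]^M\to[-1,1]$. There is a kernel $\tilde g:[T]^d\to\mathbb R$ such that, on every sample of size $n\ge2M$,*

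$$|U_n(g)-U_n(\tilde g)|\le2\cdot40^Te^{-d^2/(10M)} .$$

We apply it to the probability that a given unit is treated, viewed as a function of the other observations.

**Theorem 1 (Lower-order EWM).** *Let $|\mathcal X|\le T$ with $T\ge3$, let $2\le k\le m$, and set $\eta=2\cdot40^Te^{-(k-1)^2/(10m)}$. For every batch policy $\pi$ there is a function $w_\pi:\mathcal X^k\to\mathbb R$, not depending on the data distribution, such that $\tilde h_\pi=\Gamma_1w_\pi(X_{1:k})$ satisfies*

$$|U_n(\tilde h_\pi)-U_n(h_\pi)|\le\frac\eta n\sum_{i=1}^n|\Gamma_i| \tag{2}$$

*on every sample of size $n\ge2m$. Moreover, $|\mathbb E\tilde h_\pi-V_m(\pi)|\le\eta\,\mathbb E|\tau(X)|$.*

Both results are proved in Section A. By (2), every maximizer of the reduced criterion is an approximate maximizer of the EWM criterion, for any policy class. The inequality holds for arbitrary numbers $\Gamma_i$, so it also covers cross-fitted scores.

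### 4.2 Can a Still Lower Order Select the Right Policy?

Selection may be easier than evaluation, since a choice between two policies needs only the sign of their value difference. In the worst case, this saves at most a constant factor.

**Theorem 2 (Lower bound with nearly equal costs).** *Let $m\ge1$, $T\ge8$, $0<\varepsilon\le1/500$ and $0<\delta\le1/2$. There is an instance with at most $T$ types, costs in $[1,1+\delta]$ and two scores $b\pm\bar\theta\psi$ on which every $\varepsilon$-consistent criterion has order at least*

$$c_1\min\Big\{m,\sqrt{m(T+\log(1/\varepsilon))}\Big\}.$$

*The conclusion holds for every tie-breaking rule and every conditional law with the constructed CATE.*

The proof is in Section B. Taking $\eta\le\varepsilon/2$ in Theorem 1, or using (1) when that would require $k>m$, gives the matching upper bound.

**Corollary 1 (Optimal order).** *For $m\ge1$, $T\ge8$ and $0<\varepsilon\le1/500$, up to absolute constants,*

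$$k^*(m,T,\varepsilon)\asymp\min\Big\{m,\sqrt{m(T+\log(1/\varepsilon))}\Big\}.$$

At fixed accuracy, the order-$m$ kernel can thus be improved quadratically when the number of types is fixed. With $m$ types, it can be improved by at most a constant factor.

The construction has the same form as the four-type model of Anonymous (2026): the baseline $b$ ties several bundles, and the sign of $\theta$ in $b+\theta\psi$ resolves the tie. Theorem 2 therefore also covers rules that fit $\theta$ by a convex order-$k$ loss and use its sign. That sign is decided by a one-sided derivative at zero, which is again a kernel of order $k$.

The true CATE in the construction is $b+\gamma/4$ with $|\gamma|\le1$. Replacing $1/4$ by any $\rho\in(0,1/4]$ multiplies all value differences by $4\rho$. The selection errors thus persist under arbitrarily small misspecification.

### 4.3 Equal Costs

**Theorem 3 (Order independent of batch size).** *Suppose that $c\equiv1$, that units with zero score are not treated, and that equal scores are ranked by position in the batch. Let $0<\varepsilon\le1/500$. Every such instance, on any covariate space, has an $\varepsilon$-consistent criterion of order at most $C/\varepsilon$. For all sufficiently large $m$, some such instance requires order at least $1/(10\varepsilon)$.*

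The proof is in Section C. With equal costs, a unit's chance of treatment depends on the population only through its score quantile. With unequal costs, an exact decoder can respond to which combinations of units fill the budget, however small the cost differences are.

## 5 Conclusion

Under exact knapsack decoding, the worst-case order needed for robustness to misspecification is $\min\{m,\sqrt{m(T+\log(1/\varepsilon))}\}$ up to constants, in the range of Corollary 1.

These results have limits. The lower bound does not cover procedures that first estimate $P_X$ from the whole sample and insert it into a kernel. It uses finely chosen costs and an exact decoder, and its constants are not optimized. The reduced kernel can take large values, so Theorem 1 concerns the complete U-statistic and gives no guarantee on running time or on subsampled averages.

## Reproducibility Statement

The paper contains no experiments. The appendices give all proofs and state the published results they use.

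## References

Anonymous. CATE Estimation or Empirical Welfare Maximization? A Statistical Analysis of Causal Decision Making under a Hard Budget. Submitted to ICLR 2027, 2026.

H. Arno, D. Frauen, E. Javurek, T. Demeester, and S. Feuerriegel. Rank-Learner: Orthogonal Ranking of Treatment Effects. *ICML*, 2026.

S. Athey and S. Wager. Policy Learning with Observational Data. *Econometrica*, 89(1), 2021.

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded Indistinguishability and the Complexity of Recovering Secrets. *CRYPTO*, 2016.

A. Bogdanov, N. Mande, J. Thaler, and C. Williamson. Approximate Degree, Secret Sharing, and Concentration Phenomena. *RANDOM*, 2019.

G. Bradley. Transformation of Integer Programs to Knapsack Problems. *Discrete Mathematics*, 1(1), 1971.

S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-Observation Elicitation. *COLT*, 2017.

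R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Duchi, L. Mackey, and M. Jordan. The Asymptotics of Ranking Algorithms. *Annals of Statistics*, 41(5), 2013.

A. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-Then-Optimize versus Integrated-Estimation-Optimization versus Sample Average Approximation: A Stochastic Dominance Perspective. arXiv:2304.06833, 2023.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

M. Haghi, M. Salmani, N. Kelidari, V. Gupta, and P. Vayanos. Differentiating Through Dual Prices: End-to-End Policy Learning Under Capacity Constraints. arXiv:2608.04669, 2026.

P. Halmos. The Theory of Unbiased Estimation. *Annals of Mathematical Statistics*, 17(1), 1946.

F. Kamran, M. Makar, and J. Wiens. Learning to Rank for Optimal Treatment Allocation Under Resource Constraints. *AISTATS*, 2024.

M. Kato. Bridging the Gap between Empirical Welfare Maximization and Conditional Average Treatment Effect Estimation in Policy Learning. arXiv:2510.26723, 2025.

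T. Kitagawa and A. Tetenov. Who Should Be Treated? Empirical Welfare Maximization Methods for Treatment Choice. *Econometrica*, 86(2), 2018.

H. Lan, L. Liao, A. Elmachtoub, C. Kroer, H. Lam, and H. Zhang. The Bias-Variance Tradeoff in Data-Driven Optimization: A Local Misspecification Perspective. *NeurIPS*, 2025.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

D. Newman and T. Rivlin. Approximation of Monomials by Lower Degree Polynomials. *Aequationes Mathematicae*, 14, 1976.

A. Sherstov. The Intersection of Two Halfspaces Has High Threshold Degree. *SIAM Journal on Computing*, 42(6), 2013.

## A Proof of the Order Reduction

We write the mean of $g$ as a quadratic form on a sphere, truncate in spherical harmonics, and transfer the error bound to individual samples. If $M<8$, the bound in Proposition 1 exceeds one and $\tilde g=0$ works. We therefore assume $M\ge8$.

### A.1 Truncation on the sphere

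Let $P_j$ be the Gegenbauer polynomial for the unit sphere in $\mathbb R^T$, normalized by $P_j(1)=1$. We use two standard facts (Atkinson and Han, 2012, Chapter 2). First, $P_j(x\cdot y)$ is a spherical harmonic of degree $j$ in each of $x$ and $y$. Second, Laplace's formula gives

$$P_j(\cosh u)=\mathbb E(\cosh u+\omega\sinh u)^j,$$

where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{T-1}$.

By convexity, $e^{\omega u}\le\cosh u+\omega\sinh u\le e^u$ for $u\ge0$. The unit sphere in $\mathbb R^{T-1}$ has a $\sqrt{0.2}$-net of size at most $6^T$, so $\mathbb P(\omega\ge0.9)\ge6^{-T}$. Hence

$$6^{-T}e^{0.9ju}\le P_j(\cosh u)\le e^{ju}. \tag{3}$$

Let $\Phi(z)=z^{\otimes M}$, with coordinates $\Phi^w(z)=z_{w_1}\cdots z_{w_M}$ for $w\in[T]^M$. On the sphere, write $\Phi=\sum_{j\le M}\Phi_j$, where the coordinates of $\Phi_j$ are real homogeneous harmonic polynomials of degree $j$. Expand $s^M=\sum_ja_jP_j(s)$. Comparing harmonic components in $\Phi(x)\cdot\Phi(y)=(x\cdot y)^M$ gives

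$$\Phi_i(x)\cdot\Phi_j(y)=\mathbf 1\{i=j\}\,a_jP_j(x\cdot y). \tag{4}$$

In particular, $a_j=\|\Phi_j(x)\|^2\ge0$.

These polynomial identities extend to complex $z$ with $\sum_tz_t^2=1$. Indeed, such a point equals $x\cos\zeta+y\sin\zeta$ for real orthonormal $x,y$ and complex $\zeta$, and we can continue analytically in $\zeta$.

For such $z$, put $s=\sum_t|z_t|^2=\cosh v$ with $v\ge0$. Applying (4) to $(z,\bar z)$ shows that the vectors $\Phi_j(z)$ are orthogonal in the Hermitian inner product, with squared norms $a_jP_j(s)$. For $\lambda>0$, the two sides of (3) give

$$\|\Phi_{>d}(z)\|^2\le e^{-d\lambda}\sum_ja_je^{j(v+\lambda)}\le6^Te^{-d\lambda}\cosh^M\!\Big(\frac{v+\lambda}{0.9}\Big).$$

The function $\cosh$ is log-convex, $\cosh u\le e^{u^2/2}$, and $\cosh(av)\le(\cosh v)^{a^2}$ for $a\ge1$. Therefore

$$\cosh\Big(\frac{v+\lambda}{0.9}\Big)\le\Big[\cosh\frac{2v}{0.9}\,\cosh\frac{2\lambda}{0.9}\Big]^{1/2}\le s^{5/2}e^{5\lambda^2/4}.$$

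Choosing $\lambda=2d/(5M)$ yields

$$\|\Phi_{>d}(z)\|^2\le6^Te^{-d^2/(5M)}s^{5M/2}. \tag{5}$$

With $p_t=z_t^2$, define

$$F(p)=\sum_wg(w)\Phi^w(z)^2,\qquad\tilde F(p)=\sum_wg(w)\Phi_{\le d}^w(z)^2 .$$

For a probability vector $p$, $F(p)$ is the mean of $g$. Harmonic projection commutes with coordinate reflections, so $(\Phi^w_{\le d})^2$ is even in every coordinate. Thus $\tilde F$ is a polynomial in $p$ of degree at most $d$. Replacing its monomials by products of indicators gives a kernel $\tilde g$ of order $d$ with mean $\tilde F$.

Both $\Phi(z)$ and $\Phi_{\le d}(z)$ have norm at most $s^{M/2}$. By Cauchy–Schwarz and (5), every $p\in\mathbb C^T$ with $\sum_tp_t=1$ satisfies

$$|F(p)-\tilde F(p)|\le\eta_0\|p\|_1^{7M/4},\qquad\eta_0=2\cdot6^{T/2}e^{-d^2/(10M)}. \tag{6}$$

### A.2 From means to samples

The difference $U_n(g)-U_n(\tilde g)$ is a function $e(N)$ of the vector $N$ of type counts. By unbiasedness and homogeneity, for complex $p$ with $S=\sum_tp_t\ne0$,

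$$\sum_{N'}\binom n{N'}e(N')p^{N'}=S^n(F-\tilde F)(p/S).$$

Fix $N$, and let $\mathrm{Mult}_l$ be the multinomial law with $l$ trials and probabilities $N/n$. Substitute $p_t=(N_t/n)e^{i\phi_t}$ with independent uniform phases, and extract the Fourier coefficient at $N$. Here $|S|\le1$ and $\|p/S\|_1=1/|S|$.

Put $l=\lfloor n/16\rfloor\ge n/32$. Since $n-7M/4\ge2l$, (6) and Parseval's identity give

$$\mathrm{Mult}_n(N)\,|e(N)|\le\eta_0\,\mathbb E|S|^{2l}=\eta_0\sum_{N'}\mathrm{Mult}_l(N')^2\le\eta_0\max_{N'}\mathrm{Mult}_l(N').$$

In terms of Poisson probabilities,

$$\mathrm{Mult}_l(N')=\frac{\prod_t\mathrm{Poi}(N'_t;lN_t/n)}{\mathrm{Poi}(l;l)}.$$

Stirling's formula gives $\max_j\mathrm{Poi}(j;\lambda)\le\lambda^{-1/2}$ and $\mathrm{Poi}(j;j)\ge1/(e\sqrt j)$ for $j\ge1$. Also, $\mathrm{Poi}(j;j)$ decreases in $j$, and types with $N_t=0$ contribute a factor of at most one. Hence

$$|e(N)|\le\eta_0\big(e\sqrt{n/l}\big)^T\le16^T\eta_0 .$$

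Since $16\sqrt6<40$, Proposition 1 follows. □

### A.3 Proof of Theorem 1

For $x\in\mathcal X$ and $w\in\mathcal X^{m-1}$, define

$$g_x(w)=\frac1m\sum_{j=1}^m\pi_j(w_1,\dots,w_{j-1},x,w_j,\dots,w_{m-1})\in[0,1].$$

Extend $g_x$ by zero if $|\mathcal X|<T$. Let $U^{(-i)}$ denote the U-statistic of the sample without observation $i$. Grouping terms by the observation that supplies the score gives

$$U_n(h_\pi)=\frac1n\sum_i\Gamma_i\,U^{(-i)}(g_{X_i}).$$

Apply Proposition 1 with $M=m-1$ and $d=k-1$, and set $w_\pi(x_{1:k})=\tilde g_{x_1}(x_{2:k})$. The same identity holds for $\tilde h_\pi$ and $\tilde g$, which proves (2).

Taking expectations in Proposition 1 gives $|\mathbb Eg_x-\mathbb E\tilde g_x|\le\eta$ for each $x$. Multiplying by $|\tau(x)|$ and averaging over $x$ proves the population bound. □

## B Proof of the Lower Bound

We may assume that $m$ exceeds a large absolute constant, since otherwise the claim follows from $k\ge1$.

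Write $p=P_X$, let $\pi_\pm$ be the two induced policies, and set $\Delta(p)=V_m(\pi_+)-V_m(\pi_-)$. For an order-$k$ criterion with kernels $s_\pm$, the contrast

$$Q(p)=\mathbb E(s_+-s_-)=\sum_{w\in\mathcal X^k}p_{w_1}\cdots p_{w_k}\,\mathbb E[s_+-s_-\mid X_{1:k}=w]$$

is a polynomial of degree at most $k$. If the criterion is $\varepsilon$-consistent, then

$$|\Delta(p)|>\varepsilon\quad\Longrightarrow\quad Q(p)\Delta(p)>0. \tag{7}$$

We construct instances in which (7) forces a high degree.

### B.1 A knapsack with three modes

Let $K=\lfloor m/40\rfloor\ge m/50$. Start with finitely many *working types*, two disjoint subsets $\mathcal T_+,\mathcal T_-$ of them, and a reward $\psi\ge0$ on the working types. Add six *control types* $S_+,S_-,S_0,F_+,F_-,F_0$. Set $\psi(S_0)=-1$ and $\psi=0$ on the other five.

A *bundle* is a nonnegative integer vector $z$ of type counts that satisfies

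$$z(S_+)+z(S_-)+z(S_0)=1,\qquad z(\mathcal T_\pm)+z(F_\pm)=Kz(S_\pm),\qquad\sum_xz(x)=2K+1, \tag{8}$$

together with finitely many *program equations*. These are homogeneous linear equations with integer coefficients, involving only the working types and $S_-$. The *mode* of a bundle is $z(S_+)-z(S_-)\in\{+1,-1,0\}$.

**Costs and scores.** List all equations other than the last one in (8) as $v_j\cdot z=r_j$. Choose reals $\alpha_0,\alpha_1,\dots$ that are linearly independent over $\mathbb Q$, and set

$$c=\alpha_0\mathbf 1+\sum_j\alpha_jv_j,\qquad B=\alpha_0(2K+1)+\sum_j\alpha_jr_j .$$

Taking $\alpha_0\in(1,1+\delta)$ and the other $\alpha_j$ small puts all costs in $[1,1+\delta]$. By linear independence, a count vector costs exactly $B$ if and only if it is a bundle.

Let $b=c/2$. Only finitely many count vectors have at most $m$ units. Hence, for small $\bar\theta$ and $0<|\theta|\le\bar\theta$, the decoder for $b+\theta\psi$ first maximizes the cost spent and then maximizes $\operatorname{sign}(\theta)\,\psi\cdot z$.

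Let $\gamma=\pm1$ on $\mathcal T_\pm\cup\{F_\pm\}$ and $\gamma=0$ elsewhere, and set $\tau=b+\gamma/4\in[0,1]$. The two policies spend the same amount on every batch, so $b$ cancels from $\Delta$. A bundle of mode $\sigma$ has $\gamma\cdot z=K\sigma$.

**Random batches.** The working types will have total probability at most $1/100$, and the control types will share the rest equally. Let $\nu(x)$ be the count of type $x$ in the batch. Call a batch *stocked* if it has at most $K$ working units and at least $2K$ units of each control type. By Hoeffding's inequality, this fails with probability at most $7e^{-m/5000}$.

On a stocked batch, choose a mode and some available working units that satisfy the program equations, using $\mathcal T_\pm$ only in mode $\pm1$. The types $F_+,F_-,F_0$ complete any such choice to an available bundle.

It follows that $\pi_-$ attains reward $-1$, and so has mode $0$. Any bundle of mode $0$ can be changed to mode $+1$ with the same working units and a larger reward. Thus $\pi_+$ has a mode $\sigma^*\in\{\pm1\}$.

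Suppose that $\sigma$ is a $\pm1$-valued function of the batch, and that outside an event of probability $\beta$ the batch is stocked and $\sigma=\sigma^*$. Then

$$\Big|\Delta(p)-\frac K{4m}\mathbb E\sigma\Big|\le\beta,\qquad\frac K{4m}\ge\frac1{200}. \tag{9}$$

### B.2 Dependence on the accuracy

Use two working types $D,W$, for eight types in total. Let $\mathcal T_\pm=\emptyset$, $\psi(D)=1$ and $\psi(W)=0$. For an integer $L\ge8$, impose the program equation

$$z(D)=L\{2z(W)+z(S_-)\}.$$

Take $p(W)=1/200$ and $p(D)=u\in I=[1/400,1/200]$. Then $Q$ is a polynomial in $u$ of degree at most $k$.

If the batch is stocked and $\nu(W)\ge m/400$, the supply of $W$ does not bind. In that case $\pi_+$ takes $z(D)=L\lfloor\nu(D)/L\rfloor$. So (9) applies with

$$\sigma=(-1)^{\lfloor\nu(D)/L\rfloor},\qquad\beta=8e^{-c_0m},\qquad c_0=10^{-5}.$$

**Constant accuracy.** Take $L=\lceil\sqrt m\rceil$. At each point $u=(a+\frac12)L/m\in I$ with $a$ an integer, Chebyshev's inequality gives $(-1)^a\mathbb E\sigma\ge0.96$. Hence $(-1)^a\Delta>1/500$. There are at least $m/(400L)-1$ such points. By (7), $Q$ alternates in sign along them, so $k\ge c_1\sqrt m$.

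**High accuracy.** Put $\ell=\min\{\log(1/\varepsilon),c_0m\}$ and suppose that $\ell\ge4000$. Let $L$ be the least even integer with $L\ge\sqrt{2m/\ell}$. Then $\Lambda=m/L^2$ lies in $[\ell/8,\ell/2]$, so $\Lambda\ge500$. The discrete Fourier expansion of the square wave gives

$$\mathbb E\sigma=2\operatorname{Re}\sum_{j\text{ odd},\ 0<j<L}\kappa_j\varphi_j(u),\qquad\varphi_j(u)=(1-u+ue^{i\pi j/L})^m,$$

where $|\kappa_j|=1/(L\sin(\pi j/2L))$. Thus $|\kappa_j|\le|\kappa_1|$ and $|\kappa_1|\ge1/2$. Moreover,

$$|\varphi_j|^2=\big(1-4u(1-u)\sin^2(\pi j/2L)\big)^m .$$

This gives $|\varphi_1|\ge e^{-\Lambda}$. For $3\le j<L$ we have $\sin^2(\pi j/2L)-\sin^2(\pi/2L)\ge j^2/(2L^2)$, and therefore

$$|\varphi_j/\varphi_1|\le e^{-\Lambda u(1-u)j^2}\le e^{-j^2}.$$

Whenever $\kappa_1\varphi_1(u)$ is real, $\mathbb E\sigma$ consequently has the same sign and has magnitude at least $e^{-\Lambda}/2$. By (9), $\Delta$ also has that sign, and

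$$|\Delta|\ge e^{-\ell/2}/400-8e^{-\ell}>e^{-\ell}\ge\varepsilon .$$

The argument of $\varphi_1$ increases in $u$ at rate

$$\frac{m\sin(\pi/L)}{|1-u+ue^{i\pi/L}|^2}\ge\frac{2m}L .$$

So $Q$ changes sign at least $m/(200\pi L)-2$ times on $I$, and $k\ge c_1\sqrt{m\ell}$.

When $\ell<4000$, the bound $k\ge c_1\sqrt m$ gives the same conclusion with a smaller constant. In all cases, there is an eight-type instance with

$$k\ge c_1\sqrt{m\min\{\log(1/\varepsilon),m\}}. \tag{10}$$

### B.3 Dependence on the number of types

We use the existence of $(3,6)$ low-density parity-check codes with linear distance (Gallager, 1963), in the following form. There are absolute constants $\delta_0>0$ and $t_0$ such that, for every $t\ge t_0$ divisible by six, some $G\in\{0,1\}^{t\times(t/2)}$ has these properties:

- Each row has at most three ones, and each column has at most six.
- Every set of at most $\delta_0t$ rows is linearly independent over $\mathbb F_2$.

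Let $\mathcal C$ be the column space of $G$ over $\mathbb F_2$. It has at most $2^{t/2}$ elements, and a Hamming ball of radius $t/10$ has at most $2^{0.47t}$ elements. Hence some coset $\mathcal C'$ has distance greater than $t/10$ from $\mathcal C$.

**The instance.** Assume $t\le10^{-11}m$. Let $J$ be the largest integer with $4\cdot10^8\,t(J+5)^2\le m$, so that $J\ge c_1\sqrt{m/t}$ and $J\ge1$. Put $L=10^6(J+5)$ and $\mu=L(J+5)$.

The set $\mathcal T_+$ consists of types $D_i,W_i$ for $i\le t$ and $H_j$ for $j\le t/2$. The set $\mathcal T_-$ consists of one type $R$. Among these, $D_i$ and $R$ have reward one and the others have reward zero. The program equations are

$$z(D_i)=L\Big\{2z(W_i)+\sum_jG_{ij}z(H_j)\Big\},\qquad i\le t. \tag{11}$$

For $a\in\{4,\dots,J+4\}^t$, define $p(a)$ through the expected counts

$$\mathbb E\nu(D_i)=L(a_i+\tfrac12),\qquad\mathbb E\nu(W_i)=\mathbb E\nu(H_j)=\mu,\qquad\mathbb E\nu(R)=L\Big(\sum_ia_i-\frac t{20}\Big).$$

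These sum to at most $4t\mu\le m/100$, and $p(a)$ is affine in $a$.

**Lemma 1.** *If $a\bmod2\in\mathcal C$, then $\Delta(p(a))>1/500$. If $a\bmod2\in\mathcal C'$, then $\Delta(p(a))<-1/500$.*

*Proof.* Let $u_i=\lfloor\nu(D_i)/L\rfloor$, and define

$$\Xi_1=21\sum_i|u_i-a_i|+(J+22)\,\#\{i:\nu(W_i)<J+4\}+6\,\#\{j:\nu(H_j)=0\},$$

$$\Xi_2=|\nu(R)-\mathbb E\nu(R)|/L .$$

For real $x$ and integer $a_i$, $|\lfloor x\rfloor-a_i|\le4(x-a_i-\frac12)^2$. Hence $\mathbb E|u_i-a_i|\le4\mu/L^2=4\cdot10^{-6}$. Chebyshev's inequality gives $\mathbb P(\nu(W_i)<J+4)\le4/\mu$ and $\mathbb P(\nu(H_j)=0)\le1/\mu$. Also, $\mathbb E\Xi_2\le\sqrt{t\mu}/L\le t/1000$.

These bounds give $\mathbb E(\Xi_1+\Xi_2)\le t/500$. By Markov's inequality, $\Xi_1+\Xi_2<t/20$ with probability at least $24/25$. Consider a stocked batch on which this holds.

The best reward in mode $-1$ is $\nu(R)$. After division by $L$, it is within $\Xi_2$ of $\sum_ia_i-t/20$. In mode $+1$, the reward divided by $L$ is $\sum_il_i$, where $l_i=z(D_i)/L$. By (11), $l$ is an integer vector with $l_i\le u_i$ and $l\bmod2\in\mathcal C$.

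*Case $a\bmod2\in\mathcal C'$.* More than $t/10$ coordinates have $l_i\ne a_i$. Since $l_i\le u_i$,

$$l_i\le a_i-\mathbf 1\{l_i\ne a_i\}+2|u_i-a_i| .$$

Summing gives $\sum_il_i\le\sum_ia_i-t/10+\Xi_1$. Hence $\sigma^*=-1$.

*Case $a\bmod2\in\mathcal C$.* Choose $x\in\{0,1\}^{t/2}$ with $Gx\equiv a\pmod2$. Call $i$ and $j$ adjacent if $G_{ij}=1$, and call $i$ *deficient* if $u_i<3$ or $\nu(W_i)<J+4$. Obtain $x'$ from $x$ by clearing every coordinate $j$ that has $\nu(H_j)=0$ or is adjacent to a deficient $i$. Set $z(H_j)=x'_j$.

For deficient $i$, we have $(Gx')_i=0$, and we set $l_i=0$. For other $i$, let $l_i$ be the largest integer at most $\min\{u_i,a_i\}$ with the parity of $(Gx')_i$. Since $(Gx')_i\le3\le\min\{u_i,a_i\}$, we have $l_i\ge(Gx')_i$. In both cases, the counts $z(D_i)=Ll_i$ and $z(W_i)=(l_i-(Gx')_i)/2$ are available and satisfy (11).

It remains to bound the shortfalls $a_i-l_i$.

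- If $u_i<3$, the shortfall is $a_i\le3|u_i-a_i|$.
- If $\nu(W_i)<J+4$, it is at most $J+4$.
- Otherwise it is at most $2|u_i-a_i|$, plus one if $i$ is adjacent to a cleared coordinate.

Each deficient $i$ accounts for at most 18 of these added ones, and each missing $H_j$ for at most six. Therefore $\sum_il_i\ge\sum_ia_i-\Xi_1$, and $\sigma^*=+1$.

In either case, (9) shows that $\Delta$ has the stated sign and magnitude at least $0.92/200-O(e^{-m/5000})>1/500$. □

**Matching moments.** Draw $y$ uniformly from $\mathcal C$ or uniformly from $\mathcal C'$. Given $y$, draw the variables $a_i-4$ independently from $\mathrm{Bin}(J,1/2)$ conditioned on parity $y_i$.

For $0\le e<J$, the identity $\sum_r(-1)^r\binom Jr(r+4)^e=0$ shows that $\mathbb E[a_i^e\mid y_i]$ does not depend on $y_i$. A monomial of degree at most $\delta_0tJ$ has at most $\delta_0t$ exponents of size $J$ or more. Its conditional mean thus depends on at most $\delta_0t$ coordinates of $y$. Those coordinates are uniform under both choices, because the corresponding rows of $G$ are independent.

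If $k\le\delta_0tJ$, then $Q(p(a))$ has the same mean under both choices. By Lemma 1 and (7), it is always positive under the first and always negative under the second. Hence

$$k>\delta_0tJ\ge c_1\sqrt{mt}.$$

The instance has $5t/2+7$ types. If $\min\{T,m\}$ exceeds a large constant, we can take $t\asymp\min\{T,m\}$. Otherwise we use the bound $k\ge c_1\sqrt m$ from Section B.2. In either case, some instance with at most $T$ types has $k\ge c_1\sqrt{m\min\{T,m\}}$. The larger of this bound and (10) proves Theorem 2. □

## C Proof of the Equal-Cost Theorem

**Upper bound.** Attach independent uniform tags $\xi_i$ to the units. Write $i\succ j$ if $(f(X_i),\xi_i)$ exceeds $(f(X_j),\xi_j)$ lexicographically. Sorting an i.i.d. batch by its tags leaves it i.i.d., so breaking ties by tags gives the same value as breaking them by position.

The variable $u=\mathbb P(2\succ1\mid X_1,\xi_1)$ is uniform on $[0,1]$, and

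$$V_m(\pi_f)=\mathbb E\big[\tau(X_1)\mathbf 1\{f(X_1)>0\}\beta(u)\big],\qquad\beta(u)=\mathbb P\{\mathrm{Bin}(m-1,u)\le B-1\}.$$

The function $\beta$ is monotone with values in $[0,1]$. By Jackson's theorem in $L^1$ (DeVore and Lorentz, 1993, Chapter 7), any such function is within $C/k$ in $L^1[0,1]$ of a polynomial $\sum_{j<k}q_ju^j$. Define the order-$k$ kernel

$$s_f(O_{1:k})=\Gamma_1\mathbf 1\{f(X_1)>0\}\sum_{j<k}q_j\,\mathbb P(2\succ1,\dots,j+1\succ1\mid X_{1:k}).$$

Its mean is the expression for $V_m(\pi_f)$ with $\beta$ replaced by this polynomial. Since $u$ is uniform and $|\tau|\le1$, we get $|\mathbb Es_f-V_m(\pi_f)|\le C/k$ for every $f$ and $P_X$. The criterion is therefore $(2C/k)$-consistent.

**Lower bound.** Let $J=\lfloor1/(9\varepsilon)\rfloor$ and $B=m/2$, and use types $0,1,\dots,J+1$. One score is positive and strictly decreasing in the type. The other is negative and treats nobody. Set

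$$\tau(0)=\tau(J+1)=0,\qquad\tau(1)=\tfrac12,\qquad\tau(j)=(-1)^{j-1}\quad(2\le j\le J).$$

Give each of the types $1,\dots,J$ probability $1/(4J)$. Give type $0$ probability $u$ and type $J+1$ probability $3/4-u$.

At $u=1/2-j/(4J)$ with $1\le j\le J$, the types $0,\dots,j$ have total probability $1/2$. By the law of large numbers, the value difference at this point tends to $(-1)^{j-1}/(8J)$ as $m\to\infty$. For large $m$, these $J$ differences alternate in sign and exceed $\varepsilon$ in magnitude. By (7), $k\ge J-1\ge1/(10\varepsilon)$. □
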